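# Next Value Learning with Polynomial Time per Prediction

Claude

*Autonomous unpublished manuscript*

## DNF Formulas, Unions of Progressions and Functions of Small Spectral Weight

### Abstract

A next value learner receives $f(0),f(1),\ldots$ in this order and predicts each value before it arrives. Kaufmann and Stephan showed that polynomial working space suffices to learn every uniformly PSPACE-computable class of two-valued functions with polynomially many errors. This paper gives a general sufficient condition for polynomial *time* per prediction.

Fix either the Walsh or the Fourier characters. Suppose that below $2^n$ a two-valued function is the sign, with margin 1, of a combination of characters whose coefficients have absolute sum $W$. One deterministic learner predicts the first $2^n$ values of every such function with $O(n^3W^2)$ errors. Its time per prediction and its long term memory are polynomial in $n$ and $W$. The exponent of $W$ is optimal even without resource bounds. The result rests on a learner whose errors, on every sequence whatsoever, have small correlation with all characters.

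It follows that DNF formulas in the binary digits of the argument are exactly NV-learnable with polynomial time per prediction, and so are unions of residue classes with moduli written in binary. Further applications concern noisy data and the approximate prediction of contractive linear systems without inputs. If pseudorandom generators of constant locality and quadratic stretch exist, then formulas of depth three and nondeterministic automata are not exactly NV-learnable with polynomial time per prediction.

## 1 Introduction

Next value learning, or NV-learning, is one of the oldest models of inductive inference [3]. The learner has to predict $f(x)$ after having seen $f(0),\ldots,f(x-1)$. Kaufmann and Stephan [13] combined it with the limited memory of Freivalds, Kinber and Smith [8]. In stage $x$ their learner receives only $x$, the value $f(x-1)$ and what it has stored earlier. Let $n$ be the number of binary digits of $x$ and $m$ the size of the shortest description of $f$ in the given class. *Exact NV-learning* limits three resources.

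- Long term memory: only polynomially many bits in $m+n$ are passed from one stage to the next.
- Computation: the working space, or in the stronger version the time, of each single stage is polynomial in $m+n$.
- Errors: the total number of false predictions is polynomial in $m$.

For working space there is a general answer. The halving algorithm learns every uniformly PSPACE-computable class of two-valued functions [13, Theorem 3.2]. For time, Kaufmann and Stephan obtained exact learners for particular classes: periodic functions, polynomials and, building on Ibarra and Jiang [11], deterministic automata. Porat and Feldman [22] had also studied automata in the natural order.

The closest recent work is that of Kosoy [15], who uses essentially the same model. She gives time and memory efficient predictors for sequences described by small automata, straight-line programs and layered zipline programs with a fixed set of arities. These descriptions exploit exact repetitions of parts of the sequence.

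The present work uses a different kind of regularity. The *weight* $W_n(f)$ is the least absolute coefficient sum of a combination of characters which has the sign of $f$ and absolute value at least 1 below $2^n$. For the Walsh characters this is the well-known weight of a threshold of parities [4]. The following is proved, both for the Walsh and for the Fourier characters.

- Within polynomial time and memory, a deterministic learner can keep its errors nearly uncorrelated with all characters at once. No assumption on $f$ is needed (Theorem 2.1).
- Every two-valued $f$ is predicted below $2^n$ with $O(n^3W_n(f)^2)$ errors, using time per stage and memory polynomial in $n$ and $W_n(f)$ (Theorem 3.2).
- If $f$ has period at most $2^k$ and all its weights are at most $W$, then $O(k^3W^2)$ errors suffice on the whole infinite sequence (Theorem 4.1).

The most prominent consequence concerns formulas in disjunctive normal form (DNF). A formula with $s$ terms in the lowest $v$ digits of the argument is learned with $O(v^3s^2)$ errors. The results on automata give no such bound, since already $\bigvee_{i<v/2}x_ix_{i+v/2}$ needs $2^{v/2}$ states in either reading direction. Section 5 shows under a cryptographic assumption that the result does not extend to depth three.

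DNF formulas have been studied intensively in other models. Jackson [12] used their small weight to approximate them under the uniform distribution with membership queries. For examples in arbitrary order, Klivans and Servedio [14] obtained the bound $2^{\tilde O(v^{1/3})}$ for formulas of polynomial size. Daniely and Vardi [7] ruled out polynomial bounds there under an assumption on local pseudorandom generators. This does not conflict with the present result. Here the order is fixed and time is bounded per stage, while a whole truth table has $2^v$ stages.

These many stages are not easy to use. The Winnow algorithm [16], run on all characters, makes few errors but needs about $2^n$ steps after each of them. If this work is spread over later stages, the learner may keep erring until it is finished. The remedy is to work on all scales at once. On a block of $2^j$ arguments the characters have, up to constant factors and small deviations, only about $2^j$ shapes. So a revision for this scale can be completed while one such block passes. It turns out that each character is badly served in only $O(n^2)$ blocks.

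Several tools are taken from earlier work. The predictions are those of a perceptron [20] with a kernel, and the aim of uncorrelated errors is that of defensive forecasting [24]. Weights are doubled as by Littlestone [16] and Clarkson [6]. Rebuilding in the background is a standard method for data structures [21], and Kosoy's predictor for automata also keeps separate data for each block length. Short lists which preserve the Fourier coefficients of a distribution were studied by Azar, Motwani and Naor [2]. Lemma 2.2 builds them by merging and reducing [5] with pessimistic estimators [23], arranged along the recursion of the fast Fourier transform.

## 2 NV-Learning with Uncorrelated Errors

This section contains the main construction. Two-valued functions take the values $+1$ (true) and $-1$ (false).

A *frequency* is a real number $\alpha\in[0,1)$ with binary expansion $0.\alpha_0\alpha_1\ldots$, where terminating expansions are preferred. Arguments are written as $x=\sum_i x_i2^i$. One of the following two systems is fixed, together with an operation $x\ominus y$ for $y\le x$.

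- Walsh characters: $\chi_\alpha(x)=(-1)^{\sum_i\alpha_ix_i}$, and $x\ominus y$ is the digitwise sum modulo 2.
- Fourier characters: $\chi_\alpha(x)=\exp(2\pi\sqrt{-1}\,\alpha x)$, and $x\ominus y=x-y$.

The set $\{a2^j,\ldots,(a+1)2^j-1\}$ is the *block of level $j$* with number $a$. Let $\Gamma_h$ consist of the $2^h$ frequencies which are multiples of $2^{-h}$. Both systems have the following properties, which are immediate from the definitions.

**(C1)** If $y\le x$ lie in one block of level $j$, then $0\le x\ominus y<2^j$ and $\chi_\alpha(x)\overline{\chi_\alpha(y)}=\chi_\alpha(x\ominus y)$.

**(C2)** If $\alpha-\beta$ is a multiple of $2^{-k}$, then $\chi_\alpha(u)\overline{\chi_\beta(u)}$ depends only on $u$ modulo $2^k$.

**(C3)** If $\beta$ is $\alpha$ rounded down to $\Gamma_h$ and $u<2^h$, then $|\chi_\alpha(u)-\chi_\beta(u)|\le 2\pi u/2^h$.

**(C4)** If $0<u<2^h$, then $\sum_{\beta\in\Gamma_h}\chi_\beta(u)=0$.

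**Theorem 2.1** *There is a deterministic algorithm $A(N,q)$ with integer parameters $N,q\ge1$ and the following properties. Let $L=2025N^3q^2$. A run of the algorithm starts at any argument and ends after $2^N$ predictions or at its $L$-th error, whichever comes first. For every two-valued function $f$:*

(a) *The time per stage and the long term memory are polynomial in $N$ and $q$.*

(b) *At every moment, the set $E$ of arguments at which the run has erred satisfies*
$$\Big|\sum_{x\in E}f(x)\chi_\alpha(x)\Big|\le\frac Lq\qquad\text{for all }\alpha\in[0,1).$$

(c) *Every value of $f$ seen during the run can be recovered from the long term memory in time polynomial in $N$ and $q$.*

The algorithm has to replace large distributions of frequencies by short lists. The time for this must be almost linear in the number of frequencies, although there is no room to write them all down. For a distribution $p$ let $\hat p(u)=\sum_\beta p(\beta)\chi_\beta(u)$. A list is identified with the uniform distribution on its entries, counted with multiplicity.

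**Lemma 2.2** *Let $h,Q\ge1$ be integers. Suppose that positive integers $w(\beta)$, $\beta\in\Gamma_h$, are each computable in time $t$, and let $p$ be the distribution proportional to $w$. Then a list $D$ of $\mathrm{poly}(h,Q)$ members of $\Gamma_h$ with*
$$|\hat D(u)-\hat p(u)|\le 1/Q\qquad\text{for all }u$$
*can be computed deterministically in time $2^h\,\mathrm{poly}(h,Q,t)$ and space $\mathrm{poly}(h,Q,t)$.*

**Proof** Let $\delta=1/(hQ)$, $\lambda=\delta/32$ and $d=(h+2)/(4\lambda^2)$, which is an integer. A *$k$-class* is a congruence class of $\Gamma_h$ modulo $2^{-k}$. The 0-classes are singletons, the only $h$-class is $\Gamma_h$, and for $k\ge 1$ each $k$-class is the union of two $(k-1)$-classes.

A recursive procedure computes for a $k$-class its total weight and a list of $d$ of its members. The transform of the list will be within $k\delta$ of the transform of $p$ conditioned on the class. For a 0-class the list repeats its only member.

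Let the two halves of a $k$-class be processed. Define a distribution $\mu$ by choosing a half with probability proportional to its weight and then a uniform entry of its list. Then $\hat\mu$ is within $(k-1)\delta$ of the required transform. So it suffices to find a list $D$ of $d$ members of the support of $\mu$ with $|\hat D(u)-\hat\mu(u)|\le\delta$ for all $u$. Multiply this difference by $\overline{\chi_\beta(u)}$ for a fixed $\beta$ in the class. By (C2), its absolute value depends only on $u$ modulo $2^k$. Thus only the arguments $u<2^k$ need attention.

For each $u<2^k$ consider the four functions $\gamma\mapsto\pm\mathrm{Re}\,\chi_\gamma(u)$ and $\gamma\mapsto\pm\mathrm{Im}\,\chi_\gamma(u)$. Approximate each of them within $\delta/8$ by an efficiently computable function $\varphi$ whose values are multiples of $\delta/16$ in $[-1,1]$. Let $z_\varphi$ be $\varphi$ minus its mean under $\mu$, so that $|z_\varphi|\le2$. The entries $\gamma_1,\ldots,\gamma_d$ are chosen one after the other from the support of $\mu$, where $\gamma_i$ minimizes
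$$\Psi_i=\sum_\varphi\ \prod_{l\le i}\big(1+\lambda z_\varphi(\gamma_l)\big).$$

If $\gamma_i$ were drawn from $\mu$, the mean of $\Psi_i$ would be $\Psi_{i-1}$. Hence $\Psi_d\le\Psi_0=2^{k+2}$. All products are positive, and $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$. So every $\varphi$ satisfies
$$\lambda\sum_{l\le d} z_\varphi(\gamma_l)-4\lambda^2d\ \le\ h+2\ =\ 4\lambda^2d.$$
The average of $z_\varphi$ over the list is therefore at most $8\lambda=\delta/4$. The approximation adds at most $\delta/4$. Thus the real and imaginary parts of $\hat D(u)-\hat\mu(u)$ have absolute value at most $\delta/2$, as required.

The numbers $\Psi_i$ are computed exactly, as sums of rationals of polynomial length with a common denominator. One evaluation runs through the $2^{k+2}$ functions $\varphi$ in polynomial space, and at most $2d^2$ evaluations are needed. So a $k$-class costs time $2^k\,\mathrm{poly}(h,Q,t)$ apart from its recursive calls. There are $2^{h-k}$ such classes, and summing over $k$ gives the time bound. The recursion has depth $h$ and stores a constant number of lists at each depth. ∎

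**Proof of Theorem 2.1** Let $\tau=45Nq$, so that $L=N\tau^2$. Let $r$ be the least integer with $2^r\ge8\min\{L,2^N\}$. Then
$$r\le N+3,\qquad 2^r\le16L,\qquad 2^r\ge 8|E|.$$

*The algorithm.* It uses the blocks of the levels $1,\ldots,N$. The blocks of each level are divided into two *chains*, those with even and those with odd numbers. The *predecessors* of a block are the earlier blocks of its chain. For any block $B$ let
$$c_B(\alpha)=\sum_{x\in E\cap B}f(x)\chi_\alpha(x).$$

Let $B$ have level $j$. A frequency $\beta\in\Gamma_{j+r}$ *marks* $B$ if a fixed procedure, which approximates $|c_B(\beta)|$ within $\frac12$, returns at least $\tau+\frac12$. So marking implies $|c_B(\beta)|\ge\tau$, and $|c_B(\beta)|\ge\tau+1$ implies marking. Put
$$w_B(\beta)=2^{\text{number of predecessors of }B\text{ marked by }\beta},$$
and let $p_B$ be the distribution on $\Gamma_{j+r}$ proportional to $w_B$.

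The algorithm uses a rational-valued function $K_B$ with
$$|K_B(u)-\mathrm{Re}\,\hat p_B(u)|\le1/L\qquad\text{for }0<u<2^j.\tag{1}$$
If no predecessor of $B$ contains an error, then $p_B$ is uniform and $K_B=0$ is taken. This satisfies (1) by (C4). Otherwise Lemma 2.2 with $h=j+r$ and $Q=2L$ gives a list $D_B$, and $K_B(u)$ is $\mathrm{Re}\,\hat D_B(u)$ computed within $1/(2L)$. Stage $x$ proceeds as follows.

> If the previous prediction of the run was false, record its argument and the true value.
>
> For each level, let $B'$ be the block following the one which contains $x$. If $B'$ needs a list, carry out the next portion of the computation of $D_{B'}$.
>
> Compute $\displaystyle\sigma(x)=\sum_{B\ni x}\ \sum_{y\in E\cap B,\ y<x}f(y)\,K_B(x\ominus y)$.
>
> Predict $+1$ if $\sigma(x)\ge0$ and $-1$ otherwise.

(a): Suppose that the run reaches a block $B$ of level $j$ which needs a list. Some predecessor of $B$ contains an error, so the whole block immediately before $B$ belongs to the run. That block lies in the other chain. At its first stage all errors in the predecessors of $B$ are known, and each $w_B(\beta)$ can be computed from them in time $\mathrm{poly}(N,q)$.

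By Lemma 2.2 the list $D_B$ costs time $2^{j+r}\mathrm{poly}(N,q)=2^j\,\mathrm{poly}(N,q)$. There are $2^j$ stages available, so portions of a fixed polynomial size complete it in time.

The long term memory holds the errors with their values, the last prediction and the configurations of at most $N$ unfinished computations. It also holds the lists of the current blocks and of the at most $NL$ blocks which contain an error. The algorithm is invariant under shifts by multiples of $2^{N+1}$, so arguments can be stored with $O(N)$ digits. All this has polynomial size.

(c): Only blocks containing an error contribute to $\sigma(x)$, and their lists are kept. So each past prediction can be recomputed. The true value differs from it exactly on $E$.

(b): Fix a moment and consider the blocks which the run has entered. For unfinished blocks, marking refers to the present set $E$. This does not affect any $p_B$ under consideration, since all predecessors of an entered block are finished. The argument has three steps.

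*First, marks have small total probability.* Each error lies in $N$ blocks. By (C1),
$$\sum_B\sum_\beta p_B(\beta)|c_B(\beta)|^2=N|E|+2\sum_{x\in E}f(x)\sum_{B\ni x}\ \sum_{y\in E\cap B,\ y<x}f(y)\,\mathrm{Re}\,\hat p_B(x\ominus y).$$
The last sum has at most $N|E|^2/2$ terms. By (1), the right side is at most
$$N|E|+\frac{N|E|^2}{L}+2\sum_{x\in E}f(x)\sigma(x)\ \le\ 2NL,$$
because $f(x)\sigma(x)\le0$ at every error. Let $\rho_B$ be the probability under $p_B$ of the frequencies which mark $B$. Markov's inequality gives
$$\sum_B\rho_B\le 2NL/\tau^2=2N^2.\tag{2}$$

*Second, each frequency has a large sum in only few blocks.* Consider a chain of level $j$. The total weight of $\Gamma_{j+r}$ starts at $2^{j+r}$. The marks on a block $B$ multiply it by $1+\rho_B\le2^{3\rho_B/2}$. No single weight exceeds the total, so each $\beta\in\Gamma_{j+r}$ marks at most
$$j+r+\tfrac32\sum_{B\text{ in the chain}}\rho_B\tag{3}$$
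blocks of the chain.

Now fix $\alpha$ and call $B$ *heavy* if $|c_B(\alpha)|>3\tau$. Let $\beta_j$ be $\alpha$ rounded down to $\Gamma_{j+r}$. If $B$ has level $j$ and first element $b$, then (C1) gives
$$|c_B(\alpha)|=\Big|\sum_{x\in E\cap B}f(x)\chi_\alpha(x\ominus b)\Big|,$$
and likewise for $\beta_j$. By (C3), the numbers $|c_B(\alpha)|$ and $|c_B(\beta_j)|$ differ by at most $2\pi|E|2^{-r}<1$. Hence the single frequency $\beta_j$ marks all heavy blocks of level $j$. Summing (3) over the $2N$ chains and using (2), the number of heavy blocks is at most
$$N(N+1)+2Nr+3N^2\le6N^2+7N.$$

*Third, few blocks which are not heavy cover the run.* The run lies within two blocks of level $N$. Start with these and replace a heavy block by its two halves as long as possible. Single arguments are never heavy, and each replacement adds one block. So the process ends with at most $6N^2+7N+2\le15N^2$ disjoint blocks which cover $E$ and are not heavy. Therefore
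$$\Big|\sum_{x\in E}f(x)\chi_\alpha(x)\Big|\le15N^2\cdot3\tau=\frac Lq.\qquad∎$$

## 3 Functions of Small Spectral Weight

A function of small weight correlates with some character on every set of arguments. Applied to the set of errors, this turns Theorem 2.1 into an error bound.

**Definition 3.1** For a real-valued function $g$, the *norm* $\|g\|_n$ is the infimum of $\sum|a_\alpha|$ over all finite representations $g(x)=\mathrm{Re}\sum a_\alpha\chi_\alpha(x)$ which are valid for $x<2^n$. The *weight* $W_n(f)$ of a two-valued function $f$ is the infimum of $\|g\|_n$ over all $g$ with $f(x)g(x)\ge1$ for $x<2^n$.

Clearly $W_n(f)\ge1$. If the errors of a run lie below $2^n$, then Theorem 2.1 (b) gives for every $g$
$$\sum_{x\in E}f(x)g(x)\le\|g\|_n\cdot L/q.\tag{4}$$
A run which ends with $L$ errors is called *exhausted*. By (4), a run can be exhausted below $2^n$ only if $q\le W_n(f)$.

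**Theorem 3.2** *For each of the two systems of characters the following holds.*

(a) *There is a deterministic learner which, for every two-valued $f$ and every $n\ge1$, makes $O(n^3W_n(f)^2)$ errors below $2^n$. On these arguments its time per stage and its long term memory are polynomial in $n$ and $W_n(f)$.*

(b) *For no $\varepsilon>0$ does any learner achieve the error bound $\mathrm{poly}(n)\cdot W_n(f)^{2-\varepsilon}$, even without resource bounds.*

**Proof** (a): The learner executes one run after the other, beginning with $N=q=1$. After an exhausted run it doubles $q$, and after any other run it doubles $N$.

Consider the last run which starts below $2^n$. All earlier runs lie entirely below $2^n$, so its parameters satisfy $q\le2W_n(f)$ and $N\le2n$. This gives the resource bounds. The number $L$ grows at least fourfold from each run to the next. So the total number of errors is at most $\frac43$ times the last value of $L$.

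(b): Below $2^n$ the characters with frequencies in $\Gamma_n$ form an orthogonal basis. By Parseval's identity and the Cauchy–Schwarz inequality, every two-valued $f$ has $W_n(f)\le2^{n/2}$. The function which contradicts every prediction causes $2^n$ errors. ∎

Since Theorem 2.1 assumes nothing about $f$, it also covers data which follow a function of small norm only imperfectly. The resources then do not depend on the amount of noise.

**Theorem 3.3** *There is a deterministic learner with an integer parameter $q\ge1$ whose time per stage and long term memory are polynomial in $n$ and $q$ and which has the following property. Let $f$ be two-valued, $n\ge1$ and $0<\varepsilon<1$, and let $g$ be real-valued with $\|g\|_n\le\varepsilon q$. Then the number of errors on $f$ below $2^n$ is at most*
$$\frac1{1-\varepsilon}\sum_{x<2^n}\max\{0,\,1-f(x)g(x)\}+O(n^3q^2).$$

**Proof** The learner keeps $q$ fixed and starts with $N=1$. After an exhausted run it starts a new run with the same $N$, and after any other run it doubles $N$. By (4), a run exhausted below $2^n$ satisfies
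$$(1-\varepsilon)L\le\sum_{x\in E}\big(1-f(x)g(x)\big).$$
The runs are disjoint, so the first term of the bound covers all these errors. There remain the last run and at most one run for each value $N=1,2,4,\ldots$ up to $2n$. Together they make $O(n^3q^2)$ errors. ∎

For instance, a decision tree with $s$ leaves has Walsh norm at most $s$. If $d$ of its values are changed arbitrarily, the learner with $q=\lceil s/\varepsilon\rceil$ makes at most $2d/(1-\varepsilon)+O(n^3s^2/\varepsilon^2)$ errors below $2^n$.

The next two examples use the Fourier characters. A *rotation set* consists of all $x$ for which the fractional part of $ax+b$ is less than $c$, where $a,b,c\in[0,1]$ are arbitrary reals. Each Sturmian word describes a single set of this kind.

**Example 3.4** *Every union of $s$ rotation sets is predicted below $2^n$ with $O(n^5s^2)$ errors, with time per stage and long term memory polynomial in $n$ and $s$.*

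**Proof** Consider one rotation set. For each $x<2^n$, fix the integer $\lfloor ax+b\rfloor$ and whether $x$ belongs to the set. These conditions and $a,b,c\in[0,1]$ form a solvable system of linear inequalities in three unknowns, with integer coefficients of size $O(2^n)$. Add a common slack variable in $[0,1]$ to the strict inequalities and take a vertex at which it is maximal. By Cramer's rule this gives a rational solution with a common denominator $R=2^{O(n)}$.

So below $2^n$ the set has the form $\{x:(a'x+b')\bmod R\in I\}$ for integers $a',b'$ and an interval $I$. For $0<t<R$, the $t$-th Fourier coefficient of the indicator of $I$ modulo $R$ is a geometric sum of absolute value at most $1/(2\min\{t,R-t\})$. Hence the indicator of the rotation set has norm $O(n)$.

Twice the sum of the $s$ indicators, minus 1, shows that the union has weight $O(sn)$. Theorem 3.2 applies. ∎

Marsden and Hazan [17, 18] obtained dimension-free regret bounds for linear systems driven by inputs, under conditions on the spectrum. The next example has no inputs, but it permits every contraction in every dimension.

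**Example 3.5** *Let $T$ be an operator of norm at most 1 on a Hilbert space, and let $a,b$ be vectors of norm at most 1. Let $q\ge1$ be an integer and let $f(x)$ be an integer nearest to $G(x)=q\,\mathrm{Re}\langle T^xa,b\rangle$. A deterministic learner which knows only $q$ predicts $f(x)$ up to $\pm1$ at all but $O(n^3q^3)$ arguments below $2^n$. Its time per stage and long term memory are polynomial in $n$ and $q$.*

**Proof** The learner runs copies $M_{-q},\ldots,M_q$ of the learner from Theorem 3.3 with parameter $5q$. It outputs the least $i$ such that $M_i$ predicts $-1$, and $i=q+1$ if there is none. When $f(x)$ arrives, the copies receive the following values.

> If $f(x)>i$, then $M_i$ receives $+1$.
>
> If $f(x)<i-1$, then $M_{i-1}$ receives $-1$.
>
> Every other copy receives its own prediction.

The copies named here exist since $|f(x)|\le q$, and they receive the opposite of their prediction. So some copy errs whenever the output is off by more than 1. Let $f_l$ be the sequence given to $M_l$. At every error of $M_l$ one has $f_l(x)(G(x)-l)\ge\frac12$.

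Von Neumann's inequality [19] states that $\|P(T)\|\le\max_{|z|=1}|P(z)|$ for every polynomial $P$. Apply it to $P(z)=\sum_{x\in E}f_l(x)z^x$, where $E$ is the set of errors of a run of $M_l$. If the run were exhausted, Theorem 2.1 would give
$$\frac L2\le\sum_{x\in E}f_l(x)(G(x)-l)\le(q+|l|)\frac{L}{5q}\le\frac{2L}5.$$
So no run is exhausted, and each of the $2q+1$ copies makes $O(n^3q^2)$ errors. ∎

## 4 Exact NV-Learning

Exact learning requires an error bound for the whole infinite sequence. For periodic functions it is obtained by searching for the period while a run makes the predictions. The period may be exponentially long, but Theorem 2.1 (c) makes it possible to store it in compressed form.

**Theorem 4.1** *For each of the two systems of characters there is a deterministic learner with the following property. Let $f$ be a two-valued function with period at most $2^k$, $k\ge1$, and with $W_n(f)\le W$ for all $n$. Without knowing $k$ or $W$, the learner makes $O(k^3W^2)$ errors in total. Its long term memory is polynomial in $k$ and $W$, and its time per stage is polynomial in $k$, $W$ and $n$.*

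**Proof** The learner works in phases with parameters $h$ and $q$, initially both 1. A phase which starts at the argument $a$ executes a run of $A(3h,q)$.

After the first $2^{h+1}$ stages of the run, it also tests in each stage one of the equations
$$f(a+i)=f(a+i+d),\qquad0\le i<2^h,\quad1\le d\le2^h,$$
treating the values of $d$ one after the other. The values of $f$ are available by Theorem 2.1 (c). Since $2^{h+1}+2^{2h}\le2^{3h}$, all tests fit into a run of full length. The first $d$ which passes for all $i$ is stored. At the end of the run there are three cases.

> If the run is exhausted, double $q$ and start a new phase.
>
> Otherwise, if no $d$ has passed, double $h$ and start a new phase.
>
> Otherwise keep the memory of the run and predict $f(a+((x-a)\bmod d))$ from now on. At the first error, double $h$ and start a new phase.

Suppose that $h\ge k$. Then the true period passes the test. Conversely, if $d$ passes, then $f(x)=f(x+d)$ holds on a full period of $f$ and hence everywhere. So $h$ is not doubled again, and $h\le2k$ holds throughout. Also $q\le2W$ holds throughout by (4).

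A phase makes at most $L+1$ errors, and $L$ grows at least fourfold from phase to phase. This gives the error bound. Beyond the memory of a run, the learner needs only counters with $O(h)$ digits, one of which holds $(x-a)\bmod d$. ∎

In the next example the variables of a formula are the lowest $v$ digits of the argument. Terms are written as words in $\{0,1,*\}^v$ and linear equations by their coefficient vectors. So the description size $m$ bounds both $v$ and the number of terms.

**Example 4.2** *The following classes are exactly NV-learnable by deterministic learners with polynomial time per stage.*

(a) *DNF formulas with $s$ terms in $v$ variables, with $O(v^3s^2)$ errors. The same bound holds for all functions "$x$ lies in at least $t$ of the sets $A_1,\ldots,A_s$", where each $A_i$ is given by a system of linear equations over $\mathrm{GF}(2)$ in these variables.*

(b) *Unions of $s$ residue classes whose moduli have $k$ binary digits in total, with $O(k^3s^2)$ errors. The same bound holds for membership in at least $t$ of the classes.*

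**Proof** Let $1\le t\le s$. The function $g=2\sum_i1_{A_i}-2t+1$ satisfies $f(x)g(x)\ge1$ everywhere. So the weight is at most $4s$ whenever each indicator $1_{A_i}$ has norm at most 1.

(a): The indicator of one equation is $(1\pm\chi_\alpha)/2$ for a Walsh character $\chi_\alpha$. Products of characters are characters, so the indicator of a system has norm at most 1. A term is a special system of equations. The function has period $2^v$, and Theorem 4.1 applies.

(b): With Fourier characters, the indicator of $x\equiv a\pmod d$ is $\frac1d\sum_{b<d}\overline{\chi_{b/d}(a)}\,\chi_{b/d}(x)$. It has norm at most 1. The product of the moduli is a period and is at most $2^k$, so Theorem 4.1 applies again. ∎

Part (a) includes decision trees and, by negation, formulas in conjunctive normal form. For the functions in part (b), the general learner for periodic functions [13, Example 3.4] has bounds which grow with the period itself and so may be exponential in $k$.

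| class | characters | errors | counted |
|---|---|---|---|
| weight $W$ | either system | $O(n^3W^2)$ | below $2^n$ |
| union of $s$ rotation sets | Fourier | $O(n^5s^2)$ | below $2^n$ |
| DNF with $s$ terms and $v$ variables | Walsh | $O(v^3s^2)$ | in total |
| union of $s$ residue classes, moduli with $k$ digits in total | Fourier | $O(k^3s^2)$ | in total |

Table 1: Error Bounds with Polynomial Time per Stage and Polynomial Memory

The learner of Theorem 4.1 also yields explanations. Blocks without errors do not contribute to $\sigma$, so its prediction rule changes only at errors and at the ends of runs. If the rule is output as a program, one obtains an explanatory learner with $O(k^3W^2)$ mind changes. Its last program is periodic and almost everywhere equal to $f$, and therefore computes $f$. These hypotheses are programs, and it is not claimed that they are DNF formulas.

## 5 Conditional Limits of Exact NV-Learning

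Formulas of depth two are learnable by Example 4.2, and deterministic automata by [13, Example 3.5]. This section shows that under a cryptographic assumption the natural next step fails in both cases.

A *local generator* is a family of maps $G:\{0,1\}^\kappa\to\{0,1\}^{\kappa^2}$, $\kappa=2,4,8,\ldots$, with two properties. Every output bit depends on at most $c$ input bits, where $c$ is a constant. Furthermore no family of circuits of polynomial size distinguishes the output on a uniform input from a uniform string with non-negligible advantage. The usual candidates go back to Goldreich [9].

Daniely and Vardi [7] used such generators for hardness results on learning from random examples. The device of accepting all ill-formed inputs is taken from Angluin and Kharitonov [1]. For automata, a word is identified as in [13] with the number obtained by writing a 1 in front of it.

**Theorem 5.1** *If a local generator exists, then neither of the following classes is exactly NV-learnable with polynomial time per stage:*

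(a) *formulas of depth three with unbounded fan-in;*

(b) *regular languages described by nondeterministic automata.*

**Proof** Assume that a learner makes at most $p(m)$ errors and keeps the bound $p(m+n)$ on time and memory, where $p$ is an increasing polynomial. Choose a constant $t\ge1$ with $\kappa^t\ge4p(\kappa^4)$ for all large $\kappa$. Constants below may depend on $t$ and $c$.

Split $G(z)$ into $\kappa$ strings $G_0(z),\ldots,G_{\kappa-1}(z)$ of length $\kappa$. For $w=(w_1,\ldots,w_t)$ let $b_z(w)$ be the first bit of $G_{w_t}(\cdots G_{w_1}(z)\cdots)$. The whole table $b_z$ is obtained by polynomially many applications of $G$ in a tree. By the hybrid argument of Goldreich, Goldwasser and Micali [10], it is indistinguishable from a uniform table of $\kappa^t$ bits.

The bit $b_z(w)$ is computed by a $c$-ary tree of depth $t$. Each node carries a position in one of the intermediate strings, and the leaves carry positions in $z$. Each inner node also carries a predicate of $c$ bits. The predicate of a node and the positions of its children are determined by the position of the node and one component of $w$. They do not depend on $z$.

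For large $\kappa$, write $w$ and all these labels into a constant number of fields with $\log\kappa$ digits each. This gives a word of length $v=O(\log\kappa)$, called the *valid word* for $w$. Validity is a conjunction of a constant number of conditions, each on at most three fields. For a table $b$, let $F_b$ be true on all invalid words of length $v$ and have the value $b(w)$ on the valid word for $w$. In case (b), words of other lengths are rejected.

The function $F_{b_z}$ is a disjunction of a constant number of statements of two kinds.

- The first kind says that a particular validity condition fails. It has a conjunctive normal form with at most $\kappa^3$ clauses and a deterministic automaton with $O(\kappa^3v)$ states.
- The second kind fixes predicates and leaf values for which the tree evaluates to 1. It says that the predicate fields hold these predicates and that $z$ has these values at the positions in the leaf fields. This is a conjunction of conditions on single fields. It has a conjunctive normal form with $O(\kappa)$ clauses and a deterministic automaton with $O(\kappa v)$ states.

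So for large $\kappa$ the function $F_{b_z}$ has a formula of depth three and a nondeterministic automaton, both of description size at most $\kappa^4$.

Given a table $b$, a distinguisher simulates the learner on $F_b$ until every word of length $v$ has been presented once. It enforces the resource bounds for $m=\kappa^4$ and uses the prediction $+1$ once they have been violated. There are at most $2^{v+1}$ stages, so this can be done by a circuit of size polynomial in $\kappa$. The distinguisher accepts if at most $\kappa^t/4$ valid words are predicted wrongly.

Every table $b_z$ is accepted. For a uniform table, the predictions on the $\kappa^t$ valid words are wrong independently with probability $\frac12$. So the probability of acceptance tends to 0, which contradicts the indistinguishability of the two kinds of tables. ∎

Small weight is a sufficient condition for efficient prediction, and no characterization of the classes learnable with polynomial time per stage is claimed. In particular the pattern languages, which Kaufmann and Stephan learn with polynomial working space, are not settled here.
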